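\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{\operatorname{val}}
\newcommand{\loss}{\operatorname{loss}}

\title{When is it safe to take the heaviest vertex in Gold Grabbing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players share the vertices of a weighted graph by deleting them in turn, keeping the rest connected. A greedy move is known to fail when it uncovers a heavier vertex. We ask whether it can fail when no heavier vertex is left. We prove that taking a heaviest remaining vertex, whenever this is legal, is optimal in every position and for all weights if and only if the graph is distance-hereditary. On these graphs, a move of weight $x$ loses at most $2(M-x)$ in comparison with optimal play, where $M$ is the largest remaining weight, and this bound is sharp. Using the inequality behind this result, we also prove that the first player secures half of the gold on every connected distance-hereditary graph of even order with no induced net. This establishes the conjectures of Seacrest and Seacrest and of Eoh and Choi within the class of distance-hereditary graphs.
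\end{abstract}

\section{Introduction}

In the \emph{Gold Grabbing} game, Alice and Bob share the vertices of a connected graph $G$ with weights $w:V(G)\to\mathbb Z^+$. Starting with Alice, they alternately delete a vertex and keep its weight, and what remains must be connected after every move. We write $\val(G)$ for Alice's total minus Bob's under optimal play, and we say that Alice \emph{does not lose} if $\val(G)\ge0$. A graph or a set is \emph{even} or \emph{odd} according to its number of vertices.

The game on paths appears in Winkler's book \cite{winkler}, and Micek and Walczak \cite{mw} studied it on graphs. Deciding the winner is PSPACE-complete \cite{cibulka}. Seacrest and Seacrest \cite{ss} proved that Alice does not lose on even trees, and conjectured this for all even bipartite graphs. Their theorem was extended to $K_{m,n}$-trees \cite{eem}, and then to blow-ups of trees with further trees attached \cite{bk}. Eoh and Choi \cite{ec} made a stronger conjecture: Alice does not lose on any even connected induced subgraph of $G$, whatever the weights, exactly when $G$ has no induced subgraph formed by an odd cycle with a leaf attached to each vertex. Partial results were obtained in \cite{dem}, but Hollom \cite{hollom} showed that this conjecture is false in general.

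Brand\~ao, Silva and Nascimento \cite{bsn} turned from winning to optimality. They considered the \emph{greedy strategy}, which takes a heaviest vertex among those that may legally be taken. They proved it optimal on stars and on the complete split graphs $CS_{(2,n)}$, and found a split graph on which it fails. In that example the greedy move uncovers a heavier vertex for the opponent. This suggests a question: \emph{on which graphs is this the only way for a greedy move to fail?} More precisely, suppose that a heaviest vertex of the whole remaining graph can be taken, so that there is nothing heavier to uncover. When must it be optimal to take it?

For paths it always is, by the greedy move principle of Idziaszek \cite{idziaszek}. Bermond et al.\ \cite{bermond} treat the removal of a sink of maximum weight in a variant played on acyclic digraphs. In both settings, a vertex that is available stays available until it is taken. In a graph with cycles, however, a move can turn an available vertex into a cut vertex.

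In this work, we show that the answer is the class of \emph{distance-hereditary} graphs, provided that the rule is required in every position and for all weights (Theorem~\ref{thm:main}). This class contains the trees, the block graphs and the cographs. We obtain the theorem by extending the ``Main Inequality'' of \cite{bsn} from stars to this class, which is the largest hereditary class on which it holds. We then use the same tool to prove that Alice does not lose on an even connected distance-hereditary graph with no induced \emph{net}, a triangle with a leaf attached to each vertex (Theorem~\ref{thm:net}). This contains the theorems on trees, $K_{m,n}$-trees and blow-ups of trees mentioned above. Our positive results hold, with the same proofs, for real weights.

Section~\ref{sec:prelim} fixes the notation and recalls the facts that we need. Section~\ref{sec:greedy} begins with a split graph on which taking the heaviest vertex is a mistake, and then develops the lemmas for each of the two theorems. Section~\ref{sec:conclusion} closes with some questions.

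\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, and we identify an induced subgraph with its vertex set. We write $X+y$ and $X-y$ for adding and deleting a vertex. The empty set counts as connected. A vertex $y$ of a connected set $X$ is \emph{feasible} in $X$ if $X-y$ is connected, and is a \emph{cut vertex} of $X$ otherwise. A \emph{position} of $G$ is a nonempty connected induced subgraph. The game value satisfies $\val(\emptyset)=0$ and
\begin{equation}\label{eq:val}
\val(H)=\max\{w(v)-\val(H-v)\mid v\text{ feasible in }H\}.
\end{equation}
The \emph{loss} of a feasible move $v$ is
\[
\loss(H,v)=\val(H)-\bigl(w(v)-\val(H-v)\bigr)\ge0,
\]
and $v$ is \emph{optimal} if its loss is zero. We denote by $M(H)$ the largest weight in $H$, cut vertices included.

It will be convenient to let the players pay \emph{costs} $c(v)\ge0$ instead of collecting weights. For a connected set $X$, define $f(\emptyset)=0$ and, for $X\neq\emptyset$,
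\begin{equation}\label{eq:f}
f(X)=\begin{cases}
\max_y\,\{f(X-y)-c(y)\}, & \text{if $X$ is even},\\
\min_y\,\{f(X-y)+c(y)\}, & \text{if $X$ is odd},
\end{cases}
\end{equation}
where $y$ ranges over the feasible vertices of $X$. A vertex attaining the maximum or minimum is again called optimal. If $c=M-w$ for a constant $M$, induction on \eqref{eq:val} and \eqref{eq:f} gives
\begin{equation}\label{eq:translate}
\val(X)=f(X)\ \text{ for even }X,\qquad \val(X)=M-f(X)\ \text{ for odd }X.
\end{equation}

\subsection{Distance-Hereditary Graphs}

A graph is \emph{distance-hereditary} if distances in each connected induced subgraph agree with distances in the whole graph. We call the following graphs \emph{obstructions}:
\begin{itemize}
\item the \emph{holes}, which are the cycles $C_n$ with $n\ge5$;
\item the \emph{gem}, a path $P_4$ plus a vertex adjacent to all of it;
\item the \emph{house}, a path $P_4$ plus a vertex adjacent to both ends and to one inner vertex;
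\item the \emph{domino}, a path $P_5$ plus a vertex adjacent to both ends and to the middle vertex.
\end{itemize}
Two vertices $u,u'$ are \emph{twins} if they have the same neighbors outside $\{u,u'\}$. In a connected graph each of two twins is feasible, since a walk through one can be rerouted through the other. Every obstruction is $2$-connected and has no twins, and none contains another as an induced subgraph.

Let $(A,B)$ be a partition of the vertex set into two nonempty parts. Its \emph{frontiers} are the set $P\subseteq A$ of vertices with a neighbor in $B$ and the set $Q\subseteq B$ of vertices with a neighbor in $A$. We call $(A,B)$ a \emph{complete cut} if every vertex of $P$ is adjacent to every vertex of $Q$. (The usual name is \emph{split}, which we avoid because of split graphs.)

\begin{theorem}[Bandelt and Mulder \cite{bm} for (i) and (ii); Oum \cite{oum} for (iii)]\label{thm:known}
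\leavevmode
\begin{enumerate}
\item[(i)] A graph is distance-hereditary if and only if it has no induced obstruction.
\item[(ii)] Every connected distance-hereditary graph with at least two vertices has a leaf or a pair of twins.
\item[(iii)] Every distance-hereditary graph $G$ with at least two vertices has rank-width at most one. That is, there is a tree with all degrees in $\{1,3\}$ and with leaf set $V(G)$, each of whose edges divides $V(G)$ into a complete cut of $G$.
\end{enumerate}
\end{theorem}

\section{Taking the Heaviest Vertex}\label{sec:greedy}

We first show that taking the heaviest vertex can be a mistake. We then determine the graphs on which it never is, and finally apply our tools to even graphs.

\subsection{Counterexample on a Split Graph}

Consider the gem, which is a split graph. Give its path $p_1p_2p_3p_4$ the weights $1,5,4,1$, and give the universal vertex $v$ the weight $4$. All five vertices are feasible.

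If Alice takes the heaviest vertex $p_2$, Bob takes $p_3$ and leaves the path $p_1vp_4$. Alice must now uncover $v$, and she loses by $7$ to $8$. If she starts with $v$ instead, she leaves a path of value $1$ and wins by $9$ to $6$. The move $p_2$ uncovers nothing. It fails because it makes $v$ a cut vertex, so that the light vertices $p_1$ and $p_4$ end up joined by a path of the wrong parity.

\subsection{Distance-Hereditary Graphs}

\subsubsection{Structural lemmas}

The first lemma shows, in particular, that every position can arise in play.

\begin{lemma}[Reachability]\label{lem:reach}
If $X\subsetneq Y$ are connected sets, then some vertex of $Y\setminus X$ is feasible in $Y$.
\end{lemma}
\begin{proof}
If $X\ne\emptyset$, take a vertex of $Y$ at maximum distance from $X$ within $Y$. If $X=\emptyset$, take any vertex of degree at most one in a spanning tree of $Y$.
\end{proof}

The second lemma is a form of the known fact that, in a distance-hereditary graph, all minimal connected supersets of a given set have the same size \cite{dm,dos}. We include a proof.

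\begin{lemma}[Exchange]\label{lem:exchange}
Let $X$ and $Y$ be connected sets in a distance-hereditary graph, with $|X|\ne|Y|$. Then some vertex of $X\setminus Y$ is feasible in $X$, or some vertex of $Y\setminus X$ is feasible in $Y$.
\end{lemma}
\begin{proof}
Call a pair $(X,Y)$ of connected sets \emph{blocked} if there is no such vertex. We show by induction on $|X\cup Y|$ that a blocked pair has $|X|=|Y|$. If $|X|\le2$, all its vertices are feasible, so $X\subseteq Y$, and Lemma~\ref{lem:reach} gives $X=Y$. By symmetry we may assume $|X|,|Y|\ge3$. The feasible vertices of $X$ lie in $Y$, so $X\cup Y$ is connected. We apply Theorem~\ref{thm:known}(ii) to it.

\textbf{Case 1: $X\cup Y$ has a leaf $p$, with neighbor $q$.} The leaf is feasible in whichever of $X,Y$ contains it. Hence $p\in X\cap Y$, and then $q\in X\cap Y$. Every cut vertex other than $q$ remains a cut vertex after $p$ is deleted. So $(X-p,Y-p)$ is blocked, and induction applies.

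\textbf{Case 2: $X\cup Y$ has twins $u,u'$, and one of $X,Y$ contains both.} Both are feasible in that set, so $u,u'\in X\cap Y$. If $(X-u',Y-u')$ is blocked, induction applies. Otherwise, up to symmetry, $X-u'-z$ is connected for some $z\in X\setminus Y$. Since $X-z$ is disconnected, $u'$ has no neighbor in $X-u'-z$, and hence neither has $u$. It follows that $X=\{u,z,u'\}$. Now $Y$ contains a common neighbor $z'$ of $u$ and $u'$, and the connected set $\{u,z',u'\}$ contains $X\cap Y$. By Lemma~\ref{lem:reach} it equals $Y$, so $|X|=|Y|$.

\textbf{Case 3: $X\cup Y$ has twins $u\in X\setminus Y$ and $u'\in Y\setminus X$.} Replacing $u'$ by $u$ gives an isomorphic copy $Y'$ of $Y$. The pair $(X,Y')$ is blocked and has a smaller union, so induction applies.
\end{proof}

\subsubsection{Lemmas on the game value}

We want to compare $f(X)$ with $f(X-v)$. To make the induction work, we compare two arbitrary connected sets. Let $d(X,Y)$ be the total cost of the symmetric difference of $X$ and $Y$.

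\begin{lemma}[Lipschitz Inequality]\label{lem:lip}
If $X$ and $Y$ are connected sets in a distance-hereditary graph with nonnegative costs, then
\[
|f(X)-f(Y)|\le d(X,Y).
\]
\end{lemma}
\begin{proof}
We prove $f(X)-f(Y)\le d(X,Y)$ for all ordered pairs, by induction on $|X|+|Y|$. There is nothing to prove if both sets are empty.

\textbf{Case 1: $X$ is even and nonempty.} For an optimal vertex $y$ of $X$,
\[
f(X)-f(Y)=f(X-y)-f(Y)-c(y)\le d(X-y,Y)-c(y)\le d(X,Y).
\]

\textbf{Case 2: $Y$ is odd.} For an optimal vertex $y$ of $Y$,
\[
f(X)-f(Y)=f(X)-f(Y-y)-c(y)\le d(X,Y-y)-c(y)\le d(X,Y).
\]

\textbf{Case 3: $X$ is odd or empty, and $Y$ is even.} Here $|X|\ne|Y|$, so Lemma~\ref{lem:exchange} applies. If $y\in X\setminus Y$ is feasible in $X$, then $X$ is odd and
\[
f(X)-f(Y)\le f(X-y)+c(y)-f(Y)\le d(X-y,Y)+c(y)=d(X,Y).
\]
If $y\in Y\setminus X$ is feasible in $Y$, then
\[
f(X)-f(Y)\le f(X)-f(Y-y)+c(y)\le d(X,Y-y)+c(y)=d(X,Y).\qedhere
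\]
\end{proof}

The next lemma shows that this inequality fails on every obstruction.

\begin{lemma}[Obstructions]\label{lem:obs}
Every obstruction $F$ admits costs in $\{0,1,2\}$ and two vertices $u,v$ of cost $0$ such that $|f(F-u)-f(F-v)|=2$.
\end{lemma}
\begin{proof}
Proper induced subgraphs of $F$ are distance-hereditary. Within any one of them, by Lemma~\ref{lem:lip}, connected sets that differ only in vertices of cost $0$ have the same value. Write $[c_1,\dots,c_k]$ for the value of $f$ on a path with these costs, and $0^k$ for a run of $k$ zeros. Since $[0^k,b]=[b]=b$, Equation~\eqref{eq:f} gives
\[
[a,0^k,b]=|a-b|\ \text{ for even }k,\qquad [a,0^k,b]=a+b\ \text{ for odd }k.
\]
Below, all costs that are not specified are $0$.

\textbf{Case 1: $F$ is the gem, the house or an odd hole.} There is a vertex $v$ such that $F-v$ is an even path with at least four vertices, both of whose ends are adjacent to $v$. Give the ends cost $1$, and let $u$ be an inner vertex of the path. Then $f(F-v)=0$ and $f(F-u)=[1,0,1]=2$.

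\textbf{Case 2: $F$ is an even hole $C_n$.} Give four consecutive vertices $x,y,v,z$ the costs $2,1,0,1$, and let $u$ be any other vertex. Then
\begin{align*}
f(F-u)&=[2,1,0,1]=\max\{[1,0,1]-2,\ [2,1]-1\}=0,\\
f(F-v)&=[1,2,0^{n-4},1]=\min\{[2,0^{n-4},1]+1,\ [1,2]+1\}=2.
\end{align*}

\textbf{Case 3: $F$ is the domino.} Let $F-v$ be the path $p_1p_2p_3p_4p_5$, give $p_1,p_3,p_5$ cost $1$, and let $u=p_2$. Then $f(F-v)=[1,0,1]+1=3$. The graph $F-u$ has the same value as the star $\{v,p_1,p_3,p_5\}$, namely $[1,0,1]-1=1$.
\end{proof}

\subsubsection{Main theorem}

\begin{theorem}[Optimality of the Heaviest Vertex]\label{thm:main}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is distance-hereditary.
\item[(ii)] For all weights, every position $H$ and every feasible vertex $v$ of $H$,
\[
\loss(H,v)\le2\bigl(M(H)-w(v)\bigr).
\]
\item[(iii)] For all weights and every position $H$, every feasible vertex of weight $M(H)$ is optimal in $H$.
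\end{enumerate}
Moreover, if $G$ is not distance-hereditary, then for some weights the greedy strategy leads to a position whose heaviest vertex is unique, feasible and not optimal.
\end{theorem}
\begin{proof}
Assume (i). Put $M=M(H)$ and use the nonnegative costs $c=M-w$ on $H$. Exactly one of $H$ and $H-v$ is odd, so \eqref{eq:translate} and Lemma~\ref{lem:lip} give
\begin{equation}\label{eq:mainineq}
\val(H)+\val(H-v)\le M+|f(H)-f(H-v)|\le M+c(v)=2M-w(v).
\end{equation}
Subtracting $w(v)$ yields (ii), and (ii) implies (iii).

It remains to prove the last assertion, which shows that (iii) implies (i). Let $F$ be an induced obstruction in $G$. Take the costs and the vertices $u,v$ of Lemma~\ref{lem:obs}, and put $w=3-c$ on $F$. Both $u$ and $v$ are feasible and heaviest in $F$. By \eqref{eq:translate}, the numbers $w(u)-\val(F-u)$ and $w(v)-\val(F-v)$ differ by $2$. Name the two vertices so that the first number is the smaller.

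Double all weights, so that the gap becomes $4$, and then add $1$ to $w(u)$. This last step changes each of the two numbers by at most $1$. Now $u$ is the unique heaviest vertex of $F$, and it is not optimal. Finally, by Lemma~\ref{lem:reach}, the vertices outside $F$ can be deleted by a sequence of feasible moves. Give them weights that exceed $w(u)$ and decrease strictly along this sequence. The greedy strategy then leads to $F$.
\end{proof}

For stars, \eqref{eq:mainineq} is the Main Inequality of \cite{bsn}. The gem is the only obstruction that is a split graph, so a connected split graph satisfies (iii) exactly when it has no induced gem.

\smallskip
\noindent\textbf{Example (sharpness).} The counterexample of \cite{bsn} is a triangle with weights $100,50,2$, with a leaf of weight $51$ attached to the heaviest vertex. It is distance-hereditary and has value $97$, while the greedy move yields $-1$. The loss is $98=2(100-51)$, so this example attains the bound in (ii).

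\smallskip
\noindent\textbf{Example (complete split graphs).} Let $CS_{(p,n)}$ be a clique of size $p$ completely joined to an independent set of size $n$. Its only positions with a cut vertex are stars. So (iii) covers every greedy move, except in a star with at least two leaves whose center is heavier than all of them. There, optimal play takes the center second to last. Lowering its weight to that of the heaviest leaf therefore shifts the values of all moves equally, and (iii) applies again. This recovers the optimality theorem of \cite{bsn}, with no restriction on $p$.

\subsection{Net-Free Distance-Hereditary Graphs}

We now show that Alice does not lose on even connected distance-hereditary graphs that are \emph{net-free}, that is, have no induced net. As in \cite{ss,eem,bk}, we compare the game with a rooted version. The main new ingredient is Lemma~\ref{lem:lip}, which lets us imitate a move of the rooted game even when it takes a cut vertex.

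Let $H$ be a connected graph and let $\emptyset\ne S\subseteq V(H)$. Denote by $H^S$ the graph obtained by adding a vertex $s$ with neighborhood $S$, and then a leaf $s'$ attached to $s$. We call $(H,S)$ \emph{admissible} if $H^S$ is distance-hereditary and net-free.

A set $X\subseteq V(H)$ is \emph{$S$-rooted} if each of its components meets $S$, or equivalently if $X+s$ is connected. For such sets we define $f_S(X)$ by recurrence \eqref{eq:f}, with $y$ ranging over the vertices for which $X-y$ is $S$-rooted. Lemma~\ref{lem:reach} provides such a vertex when $X\neq\emptyset$.

\subsubsection{Structural lemmas}

\begin{lemma}[Initial Root]\label{lem:initial}
Every nonempty connected net-free distance-hereditary graph $H$ has a vertex $r$ such that $(H,\{r\})$ is admissible.
\end{lemma}
\begin{proof}
A \emph{bull} is a net minus a leaf, and its \emph{nose} is its vertex of degree two. The new vertices of $H^{\{r\}}$ lie on no cycle. Hence they create no obstruction, and they create a net only if $r$ is the nose of an induced bull of $H$.

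We find a vertex that is not such a nose by induction. A vertex of degree at most one will do. If there is none, then $H$ has twins $u,u'$, and we take a vertex $r$ that works for $H-u'$. The bull has no twins, so an induced bull containing $u'$ avoids $u$, and $u'$ can be replaced in it by $u$. Thus $r$ also works for $H$.
\end{proof}

\begin{lemma}[Cuts of Obstructions]\label{lem:prime}
No obstruction has a complete cut with at least two vertices on each side.
\end{lemma}
\begin{proof}
Suppose there is such a cut. By $2$-connectivity, each frontier has at least two vertices, so the graph contains a $4$-cycle and is not a hole. A side with exactly two vertices would consist of twins. Thus the graph is the domino, with three vertices on each side. As it contains no $K_{2,3}$, the frontiers form one of its $4$-cycles. The other two vertices are adjacent, yet they lie on different sides and outside the frontiers, a contradiction.
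\end{proof}

\begin{lemma}[Opposite Root]\label{lem:opposite}
Let $(H,S)$ be admissible, with $|V(H)|\ge2$. Then $H$ has a complete cut $(A,B)$, with frontiers $P\subseteq A$ and $Q\subseteq B$, such that:
\begin{enumerate}
\item[(i)] either $S=P$, or else $Q=B$ and $S=P\cup Q$;
\item[(ii)] if $H-y$ is $Q$-rooted, then $y$ is feasible in $H$;
\item[(iii)] $(H,Q)$ is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(i)} Take the tree of Theorem~\ref{thm:known}(iii) for $H+s$. The three branches at the node adjacent to $s$ have leaf sets $\{s\}$, $A$ and $B$, and both $(A,B+s)$ and $(B,A+s)$ are complete cuts. So all vertices outside $A$ that have a neighbor in $A$ have the same neighbors in $A$, and likewise for $B$. Since $H$ has an edge between $A$ and $B$, it follows that $(A,B)$ is a complete cut of $H$ with $S\cap A\in\{\emptyset,P\}$ and $S\cap B\in\{\emptyset,Q\}$. Up to symmetry, $S=P$ or $S=P\cup Q$.

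In the second case, suppose that $A\ne P$ and $B\ne Q$. By connectivity there are edges $pp'$ and $qq'$ with $p\in P$, $p'\in A\setminus P$, $q\in Q$ and $q'\in B\setminus Q$. The triangle $spq$ with the leaves $s',p',q'$ is an induced net of $H^S$, which is impossible. So, up to symmetry, $Q=B$.

\textbf{(ii)} We first arrange that $A$ does not consist of a single cut vertex $a$ of $H$. If it does and $S=P\cup Q$, we interchange $A$ and $B$. If it does and $S=P=\{a\}$, we redefine $B$ as one component of $H-a$, and $A$ as the rest of $H$. In both cases we obtain a complete cut that satisfies (i) and has $|A|\ge2$.

Now let $H-y$ be $Q$-rooted. If $P$ has a vertex other than $y$, that vertex is adjacent to all of $Q$, so $H-y$ is connected. If $P=\{y\}$, no vertex of $A-y$ can reach $Q$ in $H-y$. Then $A=\{y\}$, and $y$ is feasible by our choice of the cut.

\textbf{(iii)} Let $t,t'$ be the new vertices of $H^Q$, where $t'$ is the leaf, and fix $p\in P$. An induced obstruction in $H^Q$ would contain $t$ but not $t'$, and hence at least two vertices of $B$. It cannot lie in $B+t$, which is isomorphic to $B+p$. So it has at least two vertices on each side of the complete cut $(A+t,B)$ of $H+t$, contrary to Lemma~\ref{lem:prime}.

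An induced net in $H^Q$ would also contain $t$. There are two possibilities.

\emph{The triangle is $txy$, with leaves $x'$ at $x$ and $y'$ at $y$.} Then $x,y\in Q$. The vertex $x'$ is adjacent to $x$ but to neither $y$ nor $t$, so $x'\in B\setminus Q$. Likewise $y'\in B\setminus Q$. Thus $Q\ne B$, and $S=P$ by (i). The triangle $pxy$ with the leaves $s,x',y'$ is then an induced net of $H^S$.

\emph{The vertex $t$ is the leaf at $z$ of a triangle $zxy$, with further leaves $x',y'$.} Then $z\in Q$ and the path $x'xyy'$ avoids $Q$, so this path lies in $B\setminus Q$ or in $A$. In the first case, replacing $t$ by $p$ gives an induced net of $H$. In the second, adjacency to $z$ shows that $x,y\in P$ and $x',y'\in A\setminus P$. The triangle $sxy$ with the leaves $s',x',y'$ is then an induced net of $H^S$.

Each outcome contradicts the admissibility of $(H,S)$.
\end{proof}

\subsubsection{Lemmas on rooted games}

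When the root set is a single vertex $r$, that vertex is taken last, and the other vertices are played as in the game rooted at its neighborhood $N(r)$, with the parities reversed. As observed in \cite{eem} in different notation, this gives
\begin{equation}\label{eq:single}
f_{\{r\}}(H)=c(r)-f_{N(r)}(H-r).
\end{equation}
Part (i) of the next lemma is \cite[Lemma 8]{bk}, which we prove again in terms of costs. Part (ii) is what allows triangles.

\begin{lemma}[Sum of Rooted Games]\label{lem:sum}
Let $(A,B)$ be a complete cut of an even connected graph $H$, with frontiers $P\subseteq A$ and $Q\subseteq B$. Then:
\begin{enumerate}
\item[(i)] $f_P(H)+f_Q(H)\ge0$;
\item[(ii)] if $Q=B$, then $f_{P\cup Q}(H)+f_Q(H)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X_A=X\cap A$ and $X_B=X\cap B$.

\textbf{(i)} A nonempty set $X$ is $P$-rooted exactly when $X_A$ is nonempty and $P$-rooted and $X_B$ is $Q$-rooted. Put $g(X)=f_P(X_A)-f_Q(X_B)$. We show by induction that $f_P(X)\ge g(X)$ for every $P$-rooted $X$, except possibly when $X_A$ is even and $X_B$ is odd. This is clear for $X=\emptyset$.

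If both parts are even, let $y$ be optimal for $f_P$ in $X_A$. If both are odd, let $y$ be optimal for $f_Q$ in $X_B$. In either case $X-y$ has an odd part in $A$ and is $P$-rooted, so
\[
f_P(X)\ge f_P(X-y)-c(y)\ge g(X-y)-c(y)=g(X).
\]
If $X_A$ is odd and $X_B$ is even, let $y$ be optimal for $f_P$ in $X$. The parts of $X-y$ have equal parity, so
\[
f_P(X)=f_P(X-y)+c(y)\ge g(X-y)+c(y)\ge g(X),
\]
where the last step applies \eqref{eq:f} to the part containing $y$. We conclude that $f_P(H)\ge f_P(A)-f_Q(B)$. Adding the symmetric inequality proves (i).

\textbf{(ii)} Put $S=P\cup Q$. A set $X$ is $S$-rooted exactly when $X_A$ is $P$-rooted. A nonempty set is $Q$-rooted exactly when it is $S$-rooted and meets $B$. We show by induction that
\begin{equation}\label{eq:spare}
f_Q(X)+f_S(X-b)\ge c(b)\qquad\text{for every $Q$-rooted $X$ and every }b\in X_B.
\end{equation}
Equality holds for $X=\{b\}$, so let $|X|\ge2$. If $X$ is even, let $y$ be optimal for $f_S$ in $X-b$. If $X$ is odd, let $y$ be optimal for $f_Q$ in $X$.

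Suppose that $y\ne b$. Then $y$ is a legal move in both games, and it is optimal in the odd one. The terms $\pm c(y)$ cancel, giving
\[
f_Q(X)+f_S(X-b)\ge f_Q(X-y)+f_S(X-y-b)\ge c(b).
\]
Suppose that $y=b$. Then $X-b$ is even, nonempty and $Q$-rooted, so it contains some $b'\in B$, and
\[
f_Q(X)+f_S(X-b)\ge f_Q(X-b)+c(b)+f_S(X-b-b')-c(b')\ge c(b).
\]
This proves \eqref{eq:spare}. Since $H$ is even, any $b\in B$ now gives $f_S(H)\ge f_S(H-b)-c(b)\ge-f_Q(H)$.
\end{proof}

For certain root sets in blow-ups of trees, the following inequality corresponds to \cite[Lemmas 9 and 10]{bk}.

\begin{lemma}[Rooted Inequality]\label{lem:rooted}
If $(H,S)$ is admissible and the costs are nonnegative, then $f(H)\ge|f_S(H)|$.
\end{lemma}
\begin{proof}
We use induction on $n=|V(H)|$. For $n=1$, both sides equal the cost of the only vertex. Let $n\ge2$ and $\varepsilon=(-1)^n$. Note that $(H-y,S\setminus\{y\})$ is admissible whenever $H-y$ is connected and meets $S$.

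\medskip
\textbf{Step 1: $f(H)\ge-\varepsilon f_S(H)$ for every admissible pair on $n$ vertices.}

\emph{Suppose that $n$ is odd.} Let $y$ be optimal for $f$ in $H$. If $S\ne\{y\}$, then $H-y$ is connected and meets $S$, so by induction
\[
f(H)=f(H-y)+c(y)\ge f_S(H-y)+c(y)\ge f_S(H).
\]
If $S=\{y\}$, then $(H-y,N(y))$ is admissible, because $(H-y)^{N(y)}$ is isomorphic to $H+s$. By induction and \eqref{eq:single},
\[
f(H)=f(H-y)+c(y)\ge c(y)-f_{N(y)}(H-y)=f_S(H).
\]

\emph{Suppose that $n$ is even.} Take $Q$ from Lemma~\ref{lem:opposite}, and let $y$ be optimal for $f_Q$ in $H$. By parts (ii) and (iii) of that lemma, $H-y$ is connected and $(H-y,Q\setminus\{y\})$ is admissible. Hence
\[
f(H)\ge f(H-y)-c(y)\ge f_Q(H-y)-c(y)=f_Q(H)\ge-f_S(H),
\]
where the last inequality follows from Lemmas~\ref{lem:opposite}(i) and~\ref{lem:sum}.

\medskip
\textbf{Step 2: $f(H)\ge\varepsilon f_S(H)$.}

Let $y$ be optimal for $f_S$ in $H$, so that $\varepsilon f_S(H)=\varepsilon f_S(H-y)-c(y)$. This vertex may be a cut vertex of $H$, so we exchange it for $s$. Put $c(s)=0$ and $H'=(H+s)-y$. The graph $H'$ has $n$ vertices, and it is connected because $H-y$ is $S$-rooted.

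The pair $(H',\{s\})$ is admissible. Indeed, $(H')^{\{s\}}$ arises from $H^S-y$ by attaching a leaf to the leaf $s'$, which creates neither an obstruction nor a net. Step 1 and \eqref{eq:single} give
\[
f(H')\ge-\varepsilon f_{\{s\}}(H')=\varepsilon f_S(H-y).
\]
Finally, $H$ and $H'$ are connected sets in the distance-hereditary graph $H+s$, and $d(H,H')=c(y)$. By Lemma~\ref{lem:lip},
\[
f(H)\ge f(H')-c(y)\ge\varepsilon f_S(H-y)-c(y)=\varepsilon f_S(H).\qedhere
\]
\end{proof}

\subsubsection{The theorem on even graphs}

\begin{theorem}[Even Distance-Hereditary Graphs]\label{thm:net}
Let $G$ be a connected distance-hereditary graph. Then $\val(H)\ge0$ holds for all weights and every even position $H$ of $G$ if and only if $G$ is net-free.
\end{theorem}
\begin{proof}
Let $G$ be net-free and let $H$ be an even position. Put $c=M(H)-w$ on $H$, and take $r$ from Lemma~\ref{lem:initial}. By \eqref{eq:translate} and Lemma~\ref{lem:rooted},
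\[
\val(H)=f(H)\ge|f_{\{r\}}(H)|\ge0.
\]

The converse is known; see \cite{ec}. In a net, give the triangle vertices weight $2$ and the leaves weight $1$. Alice must take a leaf, and Bob takes its neighbor. The remaining path has weights $1,2,2,1$ and value $0$, so Alice loses.
\end{proof}

The only induced odd cycles in a distance-hereditary graph are triangles. Theorem~\ref{thm:net} is therefore the statement conjectured by Eoh and Choi, restricted to this class.

\begin{corollary}
Alice does not lose on any even connected bipartite distance-hereditary graph, nor on any even connected split graph with no induced gem and no induced net.
\end{corollary}
\begin{proof}
Bipartite graphs are net-free, and split graphs with no induced gem are distance-hereditary. Apply Theorem~\ref{thm:net}.
\end{proof}

Blow-ups of trees with trees attached \cite{bk} are bipartite, and they are distance-hereditary because adding twins or leaves creates no obstruction. The first class of the corollary is strictly larger. For example, take a $4$-cycle and attach a further $4$-cycle at each of two adjacent vertices. This graph has no leaves and no twins on its central cycle, whereas every $4$-cycle in a blow-up of a tree contains twins.

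\section{Conclusion}\label{sec:conclusion}

We asked when a player may take the heaviest remaining vertex without looking ahead. This is correct in every position and for all weights precisely on distance-hereditary graphs. There, a greedy move can fail only while a heavier vertex is blocked, and it then loses at most twice the difference between the two weights. The inequality behind this fact also shows that, within the class, Alice can lose on an even graph only if it contains an induced net.

We leave three questions. (i) Which graphs satisfy the heaviest-vertex rule for all weights if it is required only at the first move? (ii) Can the loss of taking a heaviest vertex be bounded in terms of the largest weight and the number of vertices whose deletion makes the graph distance-hereditary? (iii) Does Alice secure half of the gold on every even connected net-free split graph, even when gems are present?

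\end{document}
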